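# A Short Convergence Proof for Nuclear Norm Regularized Least Squares on Grassmannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the convergence theorem of Liu, Shang, Cheng and Cheng for their Grassmannian conjugate gradient method. If the loss $g$ is bounded below with an $L$-Lipschitz gradient, and the proximal parameter satisfies $\tau L<1$, then every accumulation point is critical for $g(UM)+\mu\|M\|_*$. The method uses Armijo backtracking and the PR+ coefficient, formed with either of the two vector transports that those authors cite. It is restarted only when a direction fails to be a descent direction. The proof needs no singular value perturbation theory, no rank assumption and no assumption that the directions are gradient-related. Our statement corrects two constants in the printed one, and examples show that both corrections are necessary.

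## 1 Introduction

Matrix completion and many related learning tasks lead to the problem

$$\min_{X\in\mathbb R^{m\times n}}F(X):=g(X)+\mu\|X\|_*, \tag{1}$$

where $g$ is a smooth loss, $\mu>0$, and $\|\cdot\|_*$ is the nuclear norm. Singular value thresholding (SVT) methods [6] decompose an $m\times n$ matrix at each iteration. To avoid this cost, Liu et al. [12] write $X=UM$, where $U$ has $d$ orthonormal columns, and consider

$$\min_{\mathcal U\in\mathcal G_{m,d}}\ \min_{M\in\mathbb R^{d\times n}}\ g(UM)+\mu\|M\|_*. \tag{2}$$

Their method linearizes $g$, eliminates $M$ by a small SVT, and takes one conjugate gradient (CG) step in $U$. Their main result [12, Theorem 4] asserts that its accumulation points are critical. The analysis first differentiates through the SVT operator, using expansions of singular values and Wedin's perturbation theorem. The remaining steps are in a supplement, which was not available to us.

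The standard convergence results do not apply directly. The line-search theorem of [1, Theorem 4.3.1] needs a fixed smooth cost and gradient-related directions, which Vandereycken [13] enforces by an angle test. Here the cost changes at each iteration and there is no such test. The inexact majorization theory of [11] assumes summable errors in the subproblems. For Euclidean PR+, the analyses in [9, 7] use Wolfe-type line searches and give a subsequence of gradients tending to zero. Grippo and Lucidi [10] obtain stationarity of every limit point by changing the line search.

Our proof rests on two observations. First, a single trial matrix bounds the cost along the search curve, so the SVT operator never has to be differentiated. Second, the sign of the PR+ coefficient forces the gradient norms to be almost increasing. They therefore converge, and the limit can only be zero. We have not seen the second observation in earlier work. The other ingredients are standard and are credited where they appear.

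Two constants in [12] need correction (Section 5). Its theorem prints the objective as $\mu\tau\|M\|_*+\frac12g(UM)$, where the factor $\frac12$ should be $\tau$; this gives (2). Its range $0<\tau<1/\rho(\mathcal A^T\mathcal A)$ is right for the loss $\frac12\|\mathcal A(X)-b\|^2$ used in its Section 2, but not for the loss without the factor $\frac12$ written in its Lemma 3. We prove the corrected theorem on this whole range, and for general smooth losses. One further way of computing the CG coefficient is covered only under extra conditions (Section 4).

## 2 Background

Throughout, $\|\cdot\|$ is the Frobenius norm, $|A|:=(AA^T)^{1/2}$, and $\lambda:=\mu\tau$. We assume that

$$g\text{ is bounded below},\qquad \nabla g\text{ is }L\text{-Lipschitz},\qquad \tau>0,\quad \tau L<1. \tag{3}$$

For $g(X)=\frac12\|\mathcal A(X)-b\|^2$, one may take the spectral radius $L=\rho(\mathcal A^T\mathcal A)$.

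The SVT operator $S$ replaces each singular value $s$ by $\max\{s-\lambda,0\}$. The matrix $N=S(A)$ is the minimizer of $\lambda\|M\|_*+\frac12\|M-A\|^2$ [6, Theorem 2.1]. Optimality gives the first relation below, and the SVD of $A$ gives the other two:

$$A-N\in\lambda\,\partial\|N\|_*,\qquad AN^T=NN^T+\lambda|N|,\qquad \|N\|^2+\lambda\|N\|_*\le\|A\|^2. \tag{4}$$

### 2.1 Grassmannian Manifold

A point of $\mathcal G_{m,d}$ is the column space $\mathcal U$ of an $m\times d$ matrix $U$ with $U^TU=I$. Tangent vectors at $U$ are the matrices $\zeta$ with $U^T\zeta=0$. The retraction is $\mathrm{qf}(U+\zeta)$, the Q factor of the QR factorization whose R factor has positive diagonal.

**Definition 1.** *Critical point: The pair $(U,M)$ is critical for (2) if*

$$(I-UU^T)\nabla g(UM)M^T=0,\qquad 0\in U^T\nabla g(UM)+\mu\,\partial\|M\|_*. \tag{5}$$

### 2.2 The CG Algorithm

Given $(U_k,M_k)$, put $X_k=U_kM_k$, $\Pi_k=U_kU_k^T$ and $P_k=X_k-\tau\nabla g(X_k)$. Define

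$$q_k(X)=\lambda\|X\|_*+\tfrac12\|X-P_k\|^2,\qquad f_k(U)=\min_M q_k(UM).$$

Up to a constant, $q_k(UM)$ equals $\lambda\|M\|_*+\frac12\|M-U^TP_k\|^2$. It is therefore 1-strongly convex in $M$, with minimizer $S(U^TP_k)$.

**Algorithm 1** (Algorithm 2 of [12], without the stopping test). Fix $(U_0,M_0)$, $\bar t>0$ and $c,\gamma\in(0,1)$. For $k=0,1,\dots$:

1. Compute $N_k=S(U_k^TP_k)$ and $\eta_k=-(I-\Pi_k)P_kN_k^T$.
2. Set $\xi_k=-\eta_k+\beta_k(I-\Pi_k)\xi_{k-1}$, with $\beta_k$ given by (7) below and $\xi_0=-\eta_0$.
3. Let $t_k$ be the first $t$ among $\bar t,\gamma\bar t,\gamma^2\bar t,\dots$ such that
$$f_k(\mathrm{qf}(U_k+t\xi_k))\le f_k(U_k)+ct\langle\eta_k,\xi_k\rangle. \tag{6}$$
4. Set $U_{k+1}=\mathrm{qf}(U_k+t_k\xi_k)$ and $M_{k+1}=S(U_{k+1}^TP_k)$.

The matrix $\eta_k$ is the Riemannian gradient computed in [12], but we use only its formula.

The coefficient $\beta_k$ is not written out in [12], which names the PR+ rule and refers to [1] and [8]. Let $E_k=\eta_kU_k^T$ be the basis-independent form of the gradient. Both references then give

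$$\beta_k=\frac{\max\{0,\langle E_k,E_k-\hat E_{k-1}\rangle\}}{\|E_{k-1}\|^2},\qquad \hat E_{k-1}=W_kE_{k-1}W_k^T, \tag{7}$$

with the following orthogonal matrices $W_k$. We allow either choice.

- *Projection transport* [1, Section 8.1]. In the basis $U_k$, the old gradient becomes $(I-\Pi_k)\eta_{k-1}U_{k-1}^TU_k$. Its inner product with $\eta_k$ is $\langle E_k,E_{k-1}\rangle$, so $W_k=I$.
- *Parallel translation* along the shortest geodesic [8, Section 2.3.2]. Here $W_k$ rotates $\mathcal U_{k-1}$ onto $\mathcal U_k$ through the principal angles, in the mutually orthogonal planes spanned by pairs of principal vectors. It fixes the orthogonal complement of these planes.

The Armijo rule presupposes a descent direction, and [12] does not say what to do otherwise. We set $\beta_k=0$ if $\eta_{k-1}=0$, or if (7) would give $\langle\eta_k,\xi_k\rangle\ge0$. This leaves unchanged any run whose directions are all descent directions.

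## 3 Convergence on Grassmannian Manifolds

### 3.1 Descent of the Objective Function

We first bound $f_k$ by freezing the eliminated variable, in the spirit of variable projection [4]. The result is a pullback inequality of the kind used in [5].

**Lemma 1.** *If $U_k^T\zeta=0$, then*

$$f_k(\mathrm{qf}(U_k+\zeta))\le f_k(U_k)+\langle\eta_k,\zeta\rangle+\tfrac12\|P_k\|^2\|\zeta\|^2.$$

*Proof.* We drop the index $k$. The columns of $(U+\zeta)N$ lie in the span of $\mathrm{qf}(U+\zeta)$, so the left side is at most $q((U+\zeta)N)$. Since $(U+\zeta)^T(U+\zeta)=I+\zeta^T\zeta$, the spectral norm of $U+\zeta$ is at most $1+\frac12\|\zeta\|^2$. Hence

$$\|(U+\zeta)N\|_*\le(1+\tfrac12\|\zeta\|^2)\|N\|_*.$$

Also, $U^T\zeta=0$ gives

$$\tfrac12\|(U+\zeta)N-P\|^2=\tfrac12\|UN-P\|^2+\langle\eta,\zeta\rangle+\tfrac12\|\zeta N\|^2.$$

Add $\lambda$ times the first line to the second. Then use $q(UN)=f(U)$ and the bound $\lambda\|N\|_*+\|N\|^2\le\|P\|^2$ from (4). □

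In particular, the backtracking terminates. Next we apply the usual sufficient decrease argument for proximal gradient methods [3]. Write

$$e_k=\|\eta_k\|,\qquad K=\{k:\|\xi_k+\eta_k\|\le e_k/2\}.$$

Thus $K$ is the set of iterations that are close to steepest descent.

**Lemma 2.** *The sequences $X_k,P_k,N_k,\eta_k$ are bounded, and*

(I) $\sum_k\big(\|X_{k+1}-X_k\|^2+\|N_k-M_k\|^2\big)<\infty$;

(II) $\sum_{k\in K}e_k^2<\infty$.

*Proof.* Let $\Delta=X_{k+1}-X_k$. The bound $g(X_{k+1})\le g(X_k)+\langle\nabla g(X_k),\Delta\rangle+\frac L2\|\Delta\|^2$ gives

$$\tau\big(F(X_k)-F(X_{k+1})\big)\ge q_k(X_k)-q_k(X_{k+1})+\tfrac{1-\tau L}2\|\Delta\|^2.$$

By strong convexity, $q_k(X_k)\ge f_k(U_k)+\frac12\|N_k-M_k\|^2$. Moreover $q_k(X_{k+1})=f_k(U_{k+1})$. Together with (6), these yield

$$\tau\big(F(X_k)-F(X_{k+1})\big)\ge\tfrac{1-\tau L}2\|\Delta\|^2+\tfrac12\|N_k-M_k\|^2+ct_k|\langle\eta_k,\xi_k\rangle|. \tag{8}$$

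Thus $F(X_k)$ is nonincreasing. As $g$ is bounded below and $\mu>0$, the sequence $X_k$ is bounded, and hence so are $P_k$, $N_k$ and $\eta_k$. Summing (8) proves (I) and shows that $\sum_kt_k|\langle\eta_k,\xi_k\rangle|<\infty$.

For $k\in K$ we have $-\langle\eta_k,\xi_k\rangle\ge\frac12e_k^2$ and $\|\xi_k\|\le\frac32e_k$. Choose $B>0$ with $\|P_k\|\le B$ for all $k$. By Lemma 1, every $t\le t_*:=4(1-c)/(9B^2)$ satisfies (6) when $k\in K$. Hence $t_k\ge\min\{\bar t,\gamma t_*\}$ on $K$, and (II) follows. □

### 3.2 Variation of the Riemannian Gradient

When $M_k$ is nearly rank deficient, a small change in $X_k$ need not mean a small change in $U_k$. We avoid this difficulty by writing the gradient without $U_k$. We use the Araki–Yamagami inequality [2],

$$\big\||A|-|A'|\big\|\le\sqrt2\,\|A-A'\|. \tag{9}$$

Its proof is short. For symmetric $H,H'$ with orthonormal eigenpairs $(h_i,u_i)$ and $(h_j',v_j)$, we have $\|H-H'\|^2=\sum_{i,j}(h_i-h_j')^2\langle u_i,v_j\rangle^2$. Taking absolute values of the eigenvalues cannot increase this sum. Apply this to $H=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ and the corresponding $H'$, and keep the upper left block.

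**Lemma 3.** *The numbers $\delta_k:=\|E_k-\hat E_{k-1}\|$ are square-summable.*

*Proof.* Put $Y_k=U_kN_k$. The middle identity of (4), with $A=U_k^TP_k$, gives $\Pi_kP_kY_k^T=Y_kY_k^T+\lambda|Y_k|$. Therefore

$$E_k=-(I-\Pi_k)P_kY_k^T=(Y_k-P_k)Y_k^T+\lambda|Y_k|.$$

By (9), the right side is a Lipschitz function of $(P_k,Y_k)$ on bounded sets. Both sequences have square-summable increments by Lemma 2(I), because $\nabla g$ is Lipschitz and $\|Y_k-X_k\|=\|N_k-M_k\|$. So $D_k:=E_k-E_{k-1}$ is square-summable. This settles the case $W_k=I$.

For parallel translation, consider a principal plane with angle $\theta\le\pi/2$. On it, $W_k-I$ and $\Pi_k-\Pi_{k-1}$ are isometries multiplied by $2\sin(\theta/2)$ and $\sin\theta$, respectively. Both vanish on the complement of these planes. Hence $\|(W_k-I)Z\|\le\sqrt2\,\|(\Pi_k-\Pi_{k-1})Z\|$ for every $Z$. From $\Pi_jE_j=0$ and $E_j\Pi_j=E_j$ we get

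$$(\Pi_k-\Pi_{k-1})E_{k-1}=-\Pi_kD_k,\qquad E_{k-1}(\Pi_k-\Pi_{k-1})=D_k(I-\Pi_k).$$

Thus $\|\hat E_{k-1}-E_{k-1}\|\le2\sqrt2\,\|D_k\|$, and $\delta_k\le4\|D_k\|$. □

### 3.3 Conjugate Gradient Iteration

The second half of the next proof uses the familiar fact that $\beta_k$ is small when consecutive gradients are close and bounded away from zero (compare Property (∗) in [9]). The first half makes the conclusion hold for the whole sequence.

**Lemma 4.** $\lim_{k\to\infty}\eta_k=0$.

*Proof.* Note that $\|E_k\|=e_k$ and $\|\hat E_{k-1}\|=e_{k-1}$. If $k\notin K$, then $\beta_k>0$, so $\langle E_k,\hat E_{k-1}\rangle<e_k^2$ by (7). Expanding $\delta_k^2$ gives

$$e_{k-1}^2\le e_k^2+\delta_k^2.$$

If $k\in K$, the triangle inequality gives $e_{k-1}^2\le2e_k^2+2\delta_k^2$. In both cases

$$e_{k-1}^2\le e_k^2+\varepsilon_k,\qquad \varepsilon_k:=2\delta_k^2+\mathbf 1_{\{k\in K\}}e_k^2,$$

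and $\sum_k\varepsilon_k<\infty$ by Lemmas 2 and 3. The sequence $e_k^2+\sum_{i\le k}\varepsilon_i$ is nondecreasing and bounded, so $e_k$ has a limit $e$.

Suppose that $e>0$. Then $0\le\beta_k\le e_k\delta_k/e_{k-1}^2\to0$. The recursion $\|\xi_k\|\le e_k+\beta_k\|\xi_{k-1}\|$ shows that $\xi_k$ is bounded, so $\|\xi_k+\eta_k\|\le\beta_k\|\xi_{k-1}\|\to0$. All large $k$ therefore lie in $K$, which contradicts Lemma 2(II). □

### 3.4 Convergence Analysis

**Theorem 5.** *Assume (3), and let $\{(U_k,M_k)\}$ be generated by Algorithm 1 with the conventions of Section 2.2. Then the sequence is bounded, and each of its accumulation points is a critical point of (2).*

*Proof.* Boundedness follows from Lemma 2, since $\|M_k\|=\|X_k\|$. Let $(U_k,M_k)\to(U,M)$ along a subsequence. Along it, $P_k\to P:=UM-\tau\nabla g(UM)$, and $N_k\to M$ by Lemma 2(I). By Lemma 4,

$$0=\lim\eta_k=-(I-UU^T)PM^T=\tau(I-UU^T)\nabla g(UM)M^T.$$

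By (4), $U_k^TP_k-N_k\in\mu\tau\,\partial\|N_k\|_*$. The subdifferential has a closed graph, so

$$-\tau U^T\nabla g(UM)=U^TP-M\in\mu\tau\,\partial\|M\|_*.$$

These are the two conditions in (5). □

## 4 Extensions to Other CG Rules

Lemmas 1–3 do not depend on the formula for $\beta_k$, so other rules need little extra work. One such rule projects the old gradient without changing its basis, as Step 2 does for the old direction:

$$\beta_k=\max\{0,\langle\eta_k,\eta_k-\eta_{k-1}\rangle\}/\|\eta_{k-1}\|^2. \tag{10}$$

Unlike (7), this coefficient depends on the bases chosen for the two subspaces.

**Corollary 6.** *Assume (3) and keep the restart convention. The conclusion of Theorem 5 also holds in each of the following cases.*

(a) *The $\beta_k$ are arbitrary, and $-\langle\eta_k,\xi_k\rangle\ge\kappa\max\{\|\eta_k\|^2,\|\xi_k\|^2\}$ for a fixed $\kappa>0$.*

(b) *The $\beta_k$ are arbitrary, and vanish at least once in every $p$ consecutive iterations, for a fixed $p$.*

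(c) *The $\beta_k$ are given by (10), and for $\xi_k\neq0$ the backtracking starts at $\bar t\,|\langle\eta_k,\xi_k\rangle|/\|\xi_k\|^2$, a scaling of the kind used in [10].*

*Proof.* It suffices to show that $e_k\to0$.

(a) The argument for Lemma 2(II) applies to every $k$, with constants depending on $\kappa$. Lemmas 3 and 4 are not needed.

(b) The restart indices lie in $K$, so $e_k\to0$ along them. Also $|e_k-e_{k-1}|\le\delta_k\to0$, and the gaps between restarts are bounded.

(c) For $k\in K$ with $\eta_k\ne0$, the first trial step is at least $2\bar t/9$, so Lemma 2 still holds. Moreover $\|t_k\xi_k\|^2\le\bar t\,t_k|\langle\eta_k,\xi_k\rangle|$, which is summable by (8). Since qf is smooth near the compact set of matrices with orthonormal columns, $U_k$ has square-summable increments. By Lemma 3, so does $\eta_k=E_kU_k$. The proof of Lemma 4 now applies with $\eta_k,\eta_{k-1}$ in place of $E_k,\hat E_{k-1}$. □

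We make no claim for (10) with a fixed first trial step when neither (a) nor (b) holds.

## 5 Necessity of the Corrections

### 5.1 The Weights in the Objective

Suppose that $(U,M)$, with $M\ne0$, is critical for $g(UM)+\nu\|M\|_*$. Pairing the second condition in (5) with $M$ gives

$$\nu\|M\|_*=-\langle\nabla g(UM),UM\rangle,$$

so the point determines $\nu$. Theorem 5 gives $\nu=\mu$, whereas the objective printed in [12, (32)] corresponds to $\nu=2\mu\tau$. Thus, under (3) and for $\tau\ne\frac12$, no accumulation point with $M\neq0$ is critical for the printed objective.

For example, take $m=n=d=1$, $g(x)=(x-1)^2$, $\mu=1$ and $\tau=\frac14$. The iterates $X_k$ converge to $\frac12$, while the printed objective is critical only at $X=\frac34$.

### 5.2 The Range of the Proximal Parameter

For $g(X)=\|\mathcal A(X)-b\|^2$, the condition $\tau<1/\rho(\mathcal A^T\mathcal A)$ says only that $\tau L<2$. This is not enough for Algorithm 1. Take $m=2$, $n=d=1$ and

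$$g(x)=\|x-z\|^2,\quad z=(\tfrac{10}3,0)^T,\quad \tau=\tfrac34,\quad \lambda=\tfrac1{\sqrt{10}},\quad \bar t=\tfrac16,\quad c=\tfrac14.$$

Here $\rho(\mathcal A^T\mathcal A)=1$. Let $u_\pm=(3,\pm1)^T/\sqrt{10}$ and start from $(u_+,\sqrt{10})$. Then

$$P_0=(\tfrac72,-\tfrac12)^T,\qquad N_0=\tfrac9{\sqrt{10}},\qquad \eta_0=\tfrac9{2\sqrt{10}}(-1,3)^T,\qquad u_+-\bar t\eta_0=\tfrac54u_-.$$

The first trial step is accepted, because $f_0(u_+)-f_0(u_-)=\frac{19}{20}>\frac{27}{32}=c\bar te_0^2$. The next iterate is $(u_-,\sqrt{10})$.

The two versions of (7) give $\beta_1=\frac{41}{25}$ and $\beta_1=2$, and (10) gives $\beta_1=\frac95$. In each case $\langle\eta_1,\xi_1\rangle$ would equal $(\frac45\beta_1-1)e_1^2>0$, so the method restarts. By symmetry, it alternates forever between $(u_+,\sqrt{10})$ and $(u_-,\sqrt{10})$. Since $z$ is not parallel to $u_\pm$, both points violate the first condition in (5), whatever the weight of the nuclear norm.

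## 6 Conclusions

We proved the convergence theorem of [12], with its two constants corrected, under assumption (3) and the conventions of Section 2.2. One trial matrix replaces the perturbation analysis of the SVT operator, and one descent inequality controls the increments. The sign test in the PR+ rule then makes the gradient norms converge to zero without a safeguard on the angle or length of the directions.
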